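\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\nat}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}{\rightsquigarrow}

\title{Record Times for Online Learning and Control --\\
A Short Path from No-Regret to Increasing Permanence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of Calliess's theorem that a model-reference
adaptive controller driven by a no-regret learner has a tracking error that
vanishes with increasing permanence. We subtract the accumulated loss from a
linearly growing budget and stop when the balance reaches a record high. At that
moment, every past disturbance is at most a small multiple of its age.
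Substituting this bound into the solution formula of the error dynamics proves
the theorem. The proof needs no intermediate convergence result, no estimate of
the mean tracking error and no boundedness assumption. The same kind of bound
gives the accompanying theorems on contractive systems and online regression,
with their original constants.
\end{abstract}

\section{Introduction}

A controller that learns while it acts will make prediction errors, and the plant
remembers them. A regret bound limits the total size of these errors but does not
say when they occur. To show that the plant stays near its reference for a long
stretch of time, one has to find a stretch in which both the new errors and the
after-effects of the old ones are small.

Calliess \cite{Calliess} proved that there are arbitrarily long and arbitrarily
late stretches of this kind, and named the property convergence with
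\emph{increasing permanence (i.p.)}. We regard this tracking guarantee
\cite[Thm.~5]{Calliess}, in which that paper culminates, as its main theorem. The
original proof has two stages. A block-counting argument by contradiction shows
that the prediction errors vanish with i.p. A perturbation theorem then transfers
this property to the state, by bounding the trajectory uniformly, choosing a
waiting time after which this bound is forgotten, and lengthening the window
accordingly.

The shortest route we know of through the later literature is by averaging.
Boffi, Tu and Slotine \cite[Sec.~5.2]{Boffi} and Shi et al.\ \cite[Lem.~1]{Shi}
bound accumulated control errors in terms of accumulated prediction losses. They
do not state i.p.\ results, but their method yields one: unroll the dynamics, sum
over time, exchange the two sums, apply the Cauchy--Schwarz inequality, and
extract windows from the vanishing mean error by block counting
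\cite[Lem.~1]{Calliess}. Ordinary convergence is available for particular update
laws (e.g.\ \cite{Gibson,Karapetyan}), but those results use more than a regret
bound.

Our proof selects a single time directly from the losses and substitutes into the
unrolled dynamics. Choosing a running maximum takes the place of block counting.
The other stage, be it the perturbation theorem or the estimate of the mean
error, is no longer needed. The selection device is classical. It is the argument
behind Pliss's lemma \cite{Pliss}, a discrete relative of Riesz's rising sun
lemma \cite{Riesz}. Using such times to control an entire past is also the idea
of the hyperbolic times of smooth ergodic theory \cite{ABV}. Our contribution is
the observation that this device proves the tracking guarantee outright.

Sec.~\ref{sec:ip} recalls i.p.\ convergence and states the results on contractive
systems. Sec.~\ref{sec:regr} treats online regression. Sec.~\ref{sec:control}
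contains the main theorem with its entire proof, which uses none of the preceding
results. Our theorems are numbered as in \cite{Calliess}, and the proofs not given
in the main text are in the supplementary material.

\section{Increasing Permanence and Record Times}\label{sec:ip}

Throughout, $\nat=\{1,2,\dots\}$.

\begin{definition}[\cite{Calliess}]
A sequence $(s_t)$ in a metric space converges to a point or set $S$ \emph{with
increasing permanence}, written $s_t\ip S$, if for all $\epsilon>0$ and
$D,N\in\nat$ there is an $m\ge N$ such that each of $s_{m+1},\dots,s_{m+D}$ has
distance at most $\epsilon$ from $S$.
\end{definition}

Call $n$ a \emph{record time} of a real sequence $G(0),G(1),\dots$ if
$G(n)\ge G(m)$ for all $m\le n$. If $G(n)\to\infty$, there are arbitrarily large
record times: take a maximiser of $G$ on $\{0,\dots,T\}$ and let $T$ grow. This
gives a sharper form of \cite[Lem.~1]{Calliess}.

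\begin{lemma}\label{lem:record}
Let $s_0,s_1,\ldots\ge0$ satisfy $\sum_{t<n}s_t=o(n)$. For every $\delta>0$ there
are arbitrarily large $n$ with
\[
 s_{n-k}\le\delta k\qquad(1\le k\le n).
\]
In particular, $s_t\ip0$.
\end{lemma}

The displayed bound covers the whole past of $n$, whereas i.p.\ convergence only
describes a finite window. Keeping this extra information is what shortens the
proof of the main theorem.

\subsection{Contractive systems with disturbances}

A bounded sequence that i.p.-converges to $[0,r]$ obeys the same kind of bound,
with $r+\delta k$ in place of $\delta k$. Both of the next two theorems follow
from this by one substitution (Sec.~\ref{sec:derivdyn}).

\begin{theorem}\label{thm:contr}
Let $\phi$ be a contraction of a normed vector space, with Lipschitz constant
$\lambda<1$ and fixed point $x_*$. Let $y_{t+1}=\phi(y_t)+d_t$, where $(d_t)$ is
bounded and $\norm{d_t}\ip[0,r]$ for some $r\ge0$. Then
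$\norm{y_t-x_*}\ip[0,\frac{r}{1-\lambda}]$.
\end{theorem}

For linear systems we use the Euclidean norm on vectors and the spectral norm on
matrices. A square matrix $M$ is \emph{stable} if its spectral radius is less
than one. By Gelfand's formula, $\norm{M^i}$ then decays geometrically.

\begin{theorem}\label{thm:lin}
Let $M$ be stable and $\sigma=\sum_{i\ge0}\norm{M^i}$. Let $x_{t+1}=Mx_t+d_t$,
where $(d_t)$ is bounded and $\norm{d_t}\ip[0,r]$ for some $r\ge0$. Then
$\norm{x_t}\ip[0,\sigma r]$.
\end{theorem}

\section{No-Regret Online Regression}\label{sec:regr}

\subsection{Background: regret and online prediction}

At each time $t\in\nat$, a learner picks a parameter $\theta_t\in\Theta$ and pays
$\ell_t(\theta_t)$, where $\ell_t:\Theta\to[0,\infty)$. It has \emph{sublinear
external regret} if there is a function $\Delta(T)=o(T)$ with
\begin{equation}\label{eq:regret}
 \sum_{t=1}^T\ell_t(\theta_t)\le\sum_{t=1}^T\ell_t(\theta)+\Delta(T)
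 \qquad(T\in\nat,\ \theta\in\Theta).
\end{equation}
No convexity is assumed. In regression, $\ell_t(\theta)=\ell(x_t;\theta)$ compares
a prediction $\hat f(x_t;\theta)$ with a target value $f(x_t)$ and is zero when
they agree. The usual choice is $\ell(x;\theta)=\norm{f(x)-\hat f(x;\theta)}^2$.

\subsection{Increasing permanence of the prediction loss}

\begin{theorem}\label{thm:pred}
Assume \eqref{eq:regret}, and let some $\theta^*\in\Theta$ satisfy
$\ell_t(\theta^*)=0$ for all $t$, as happens when $f=\hat f(\cdot;\theta^*)$. Then
$\ell_t(\theta_t)\ip0$.
\end{theorem}

\begin{proof}
Put $\theta=\theta^*$ in \eqref{eq:regret} and apply Lem.~\ref{lem:record} with
$s_0=0$ and $s_t=\ell_t(\theta_t)$.
\end{proof}

\begin{remark}
The hypothesis of \cite[Thm.~3]{Calliess} is written as
$\min_\theta\ell_t(\theta)=0$ for all $t$, and the proof there uses a minimiser
common to all $t$. That reading is necessary. For the losses $(\theta-y_t)^2$ on
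$[0,1]$, playing the mean of the past targets has regret $O(\log T)$
\cite[Ch.~3]{CBL}. If $y_t$ alternates between $0$ and $1$, every stage loss has
minimum zero, yet the incurred loss tends to $1/4$.
\end{remark}

\subsubsection{I.i.d.\ inputs and model error}

When the target lies outside the model class, the expected loss approaches the
best value that the class permits.

\begin{theorem}\label{thm:iid}
Let the inputs $x_t$ be i.i.d., let $\ell\ge0$ be jointly measurable, and let
$\theta_t$ be independent of $x_t$, as it is when chosen from past observations.
Assume that \eqref{eq:regret} holds almost surely with a deterministic $\Delta$,
and that the model error $r_f=\inf_\theta\E\,\ell(x_1;\theta)$ is finite. Then
$\E\,\ell(x_t;\theta_t)\ip r_f$.
\end{theorem}

If $f$ belongs to a target class $\mathcal F$, this limit is by definition at most
the worst-case model error $\sup_{g\in\mathcal F}r_g$.

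\section{Model-Reference Adaptive Control with a No-Regret Learner}
\label{sec:control}

The plant in \cite[Sec.~4]{Calliess} is $\ddot x=f(x)+a(x)+b(x)u$, of which only
$f$ is unknown. The controller linearises it by feedback, using
$\hat f(\cdot;\theta_t)$ in place of $f$. The theorem concerns the resulting
discrete-time model of the tracking error,
\begin{equation}\label{eq:error}
 e_{t+1}=Me_t+d_t,\qquad
 d_t=\tau\bigl(f(x_t)-\hat f(x_t;\theta_t)\bigr)\qquad(t\in\nat),
\end{equation}
with a stable matrix $M$, a step size $\tau$ and an arbitrary initial error $e_1$.
The losses are $\ell_t(\theta)=\tau^2\norm{f(x_t)-\hat f(x_t;\theta)}^2$, evaluated
at the states actually visited. Thus $\ell_t(\theta_t)=\norm{d_t}^2$.

\begin{theorem}[Main theorem]\label{thm:main}
If $f=\hat f(\cdot;\theta^*)$ for some $\theta^*\in\Theta$ and the learner has
sublinear external regret, then $e_t\ip0$.
\end{theorem}

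\begin{proof}
Fix $\epsilon>0$ and $D,N\in\nat$. Put $d_0=e_1$, so that
$e_t=\sum_{i=1}^tM^{i-1}d_{t-i}$. Let $C=\sum_{i\ge1}(i+D)\norm{M^{i-1}}$, which is
finite as $M$ is stable, and let $\delta=\epsilon/C$.

By \eqref{eq:regret} with $\theta=\theta^*$, the balance
$G(n)=\delta^2n-\sum_{t=0}^{n-1}\norm{d_t}^2$ tends to infinity, so it has a record
time $n\ge N+D$. For $1\le k\le n$, the inequality $G(n-k)\le G(n)$ reads
\[
 \norm{d_{n-k}}^2+\dots+\norm{d_{n-1}}^2\le\delta^2k,
 \qquad\text{whence}\qquad \norm{d_{n-k}}\le\delta k .
\]
Therefore, for $j=0,\dots,D-1$,
\[
 \norm{e_{n-j}}\le\sum_{i=1}^{n-j}\norm{M^{i-1}}\,\delta\,(i+j)
 \le\delta C=\epsilon. \qedhere
\]
\end{proof}

The original statement also assumes that
$\sup_\theta\norm{f-\hat f(\cdot;\theta)}_\infty$ is finite. Our proof does not need
this, and neither does the averaging route described in the introduction.

\begin{remark}[Frequency of good windows]
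Pliss's count of the record times makes the proof quantitative. The running
maximum of $G$ starts at $0$, rises only at record times, and rises by at most
$\delta^2$ at each. Hence $\{1,\dots,T\}$ contains at least $G(T)/\delta^2$ record
times. It follows that $\max_{0\le j<D}\norm{e_{n-j}}\le\epsilon$ for all but at
most
\[
 \frac{C^2}{\epsilon^2}\bigl(\norm{e_1}^2+\Delta(T)\bigr)=o(T)
\]
of the times $n\in\{D,\dots,T\}$.
\end{remark}

\subsection{Example -- logarithmic loss}

The record argument applies even when the mean tracking error diverges, so it is
not a rearrangement of the averaging route. Suppose we only know that
\[
 \sum_{t=1}^T\log\bigl(1+\norm{d_t}^2\bigr)=o(T),
\]
which is what sublinear regret gives for this outlier-tolerant loss when $f$ is
in the model class. With $d_0=e_1$, Lem.~\ref{lem:record} supplies arbitrarily
large $n$ with $\norm{d_{n-k}}^2\le\exp(\delta k)-1$ for $1\le k\le n$. So
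\[
 \norm{e_{n-j}}\le\sum_{i\ge1}\norm{M^{i-1}}\sqrt{\exp(\delta(i+D))-1}
 \qquad(0\le j<D).
\]
Since $\norm{M^i}$ decays geometrically, the series converges for small $\delta$
and tends to $0$ with $\delta$ by dominated convergence. Thus $e_t\ip0$ again. Now
take the scalar system with $M=0$, and let $d_t=t^2$ when $t$ is a power of two and
$d_t=0$ otherwise. The accumulated loss is $O(\log^2T)$, while
$\frac1T\sum_{t\le T}|e_t|\to\infty$.

\section{Conclusions}

At a record time of the learner's balance, past disturbances are bounded by a
small multiple of their age, while a stable system discounts them geometrically.
These two facts prove the tracking guarantee of \cite{Calliess} without its
boundedness assumption, and they show that the good windows end at a set of times
of density one. The proof uses the dynamics only through a bound
$\norm{e_t}\le\sum_{i=1}^tw_i\norm{d_{t-i}}$ with $\sum_i iw_i<\infty$. It therefore
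also applies to the exponentially input-to-state stable nonlinear systems
considered in \cite{Shi}.

\section{Supplementary material}

\subsection{Derivation of Lem.~\ref{lem:record}}

\begin{proof}
The sequence $G(n)=\delta n-\sum_{t<n}s_t$ tends to infinity. At each of its record
times $n$ we have $s_{n-k}\le s_{n-k}+\dots+s_{n-1}\le\delta k$ for $1\le k\le n$.
With $\delta=\epsilon/D$, the terms $s_{n-D},\dots,s_{n-1}$ are all at most
$\epsilon$.
\end{proof}

\subsection{Derivation of Thms.~\ref{thm:contr} and \ref{thm:lin}}
\label{sec:derivdyn}

\begin{proof}
For Thm.~\ref{thm:contr}, put $z_t=\norm{y_t-x_*}$ and $w_i=\lambda^{i-1}$ (with
$w_1=1$). For Thm.~\ref{thm:lin}, put $z_t=\norm{x_t}$ and $w_i=\norm{M^{i-1}}$. In
both cases let $s_0=z_1$ and $s_t=\norm{d_t}$ for $t\ge1$. Iterating
$z_{t+1}\le\lambda z_t+s_t$, respectively $x_{t+1}=Mx_t+d_t$, gives
$z_t\le\sum_{i=1}^tw_is_{t-i}$. We must show that $z_t\ip[0,\sigma r]$, where
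$\sigma=\sum_{i\ge1}w_i$.

Fix $\epsilon,D,N$, and let $C=\sum_{i\ge1}(i+D)w_i<\infty$ and
$\delta=\epsilon/C$. Choose $L\in\nat$ with $\sup_ts_t\le\delta L$. Since
$s_t\ip[0,r]$, there is an $n\ge N+D+L$ with $s_{n-L},\dots,s_{n-1}\le r+\delta$.
Then
\[
 s_{n-k}\le r+\delta k\qquad(1\le k\le n),
\]
by the choice of $n$ if $k\le L$ and by the choice of $L$ otherwise. Hence, for
$0\le j<D$,
\[
 z_{n-j}\le\sum_{i=1}^{n-j}w_i\bigl(r+\delta(i+j)\bigr)\le\sigma r+\epsilon.
 \qedhere
\]
\end{proof}

\subsection{Derivation of Thm.~\ref{thm:iid}}

We use the expectation step familiar from online-to-batch conversion (cf.\
\cite{CCG}). It makes the law of large numbers invoked in \cite{Calliess}
unnecessary.

\begin{proof}
Let $R(\theta)=\E\,\ell(x_1;\theta)$. By independence and Tonelli's theorem,
$\E\,\ell(x_t;\theta_t)=\E\,R(\theta_t)\ge r_f$. Taking expectations in
\eqref{eq:regret} for a fixed $\theta$ gives
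$\sum_{t=1}^T\E\,\ell(x_t;\theta_t)\le TR(\theta)+\Delta(T)$. Now take the infimum
over $\theta$. The non-negative numbers $s_t=\E\,\ell(x_t;\theta_t)-r_f$ thus satisfy
$\sum_{t=1}^Ts_t\le\Delta(T)$, and Lem.~\ref{lem:record} with $s_0=0$ gives
$s_t\ip0$.
\end{proof}

\end{document}
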